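# Sharp Big-M Values for DC Power Flow Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-level form of the direct current optimal power flow interdiction problem needs big-M bounds on dual variables. Mastin, Hofgard and Watson proved valid bounds that grow with the size of the network and the spread of its reactances. We remove both factors, assuming positive reactances and nonnegative demands and generation limits. Let $\kappa$ be the total demand, adjusted for minimum generation, divided by the smallest branch capacity. Every attack has an optimal dual solution whose bus prices have magnitude at most $\max\{1,\kappa\}$ and differ by at most $1+\max\{1,\kappa\}$. This holds under any uniform bound on phase angles. Without such a bound, only branches on cycles count toward $\kappa$. For every $\kappa>1$ and every positive attack budget, both constants are best possible as functions of $\kappa$. We also show that it is NP-hard to distinguish instances where a price bound of one suffices from instances where essentially our bound is needed.

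**Keywords:** interdiction, bilevel optimization, optimal power flow, big-M

## 1 Introduction

In power grid interdiction, an attacker disables at most $k$ buses, branches and generators. An operator then solves a direct current optimal power flow (DCOPF) problem to minimize load shed and overgeneration. Dualizing the operator's problem gives one mixed-integer program, whose exactness depends on its big-M values.

Mastin, Hofgard and Watson [1] proved valid big-M values for this model. Let $R'$ be the total demand adjusted for minimum generation, and let $F_l$ and $X_l>0$ be the capacity and reactance of branch $l$. Without phase angle bounds, their central estimate for the dual variable of flow conservation, or *price*, is

$$|\lambda_b|\le 1+R'\max_{l}\Big\{\frac1{F_l\sqrt{X_l}}\Big\}\Big(\sum_{l}X_l\Big)^{1/2}.\tag{1}$$

On a sparse network with $n$ buses and data of constant order, (1) is $O(n^{3/2})$, and their spectral alternative is $O(n^2)$. They leave better bounds and tight examples to future work.

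Under the same assumptions, we replace (1) by

$$|\lambda_b|\le\max\{1,\kappa\},\qquad \kappa:=R'/F_*,$$

where $F_*$ is the smallest capacity of a branch on a cycle. In the regime above this is $O(n)$. If phase angles are bounded by $T$, the same estimate holds for every $T$, with $F_*$ the smallest capacity overall. We obtain corresponding bounds for all other big-M values. The proof applies the congestion rent inequality of [1] to level sets of the price, rather than only to the whole network.

We then give three lower bounds. The first shows that our constants for prices and price differences are exact. The second shows that linear growth occurs on a single ring with unit reactances. The third shows that, unless P = NP, no polynomial-time method approximates the smallest valid price bound with a better worst-case ratio than our formula.

Section 2 reviews earlier work. Section 3 presents the model and the upper bounds, and Section 4 gives the lower bounds. Section 5 compares values on test problems. Section 6 contains two further applications, and Section 7 concludes.

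## 2 Literature Review

Motto et al. [2] give an early single-level program for grid interdiction. Bienstock and Verma [3] and Mastin et al. [4] prove big-M bounds for branch attacks. The closest work is [1], which adds bus and generator attacks, minimum generation and phase angle bounds. We use its formulation. Inequality (8) below is its Lemmas 1 and 8, and our Lemma 4 refines the distribution factor estimate in its Lemma 10.

Johnson and Dey [5] show that dual bounds of one are valid once Ohm's law is dropped. Salmeron et al. [6] build cuts on an empirical assumption about the damage caused by losing a component. Sundar et al. [7] derive such cuts from dual bounds, for which they use either the total load or the heuristic value one. Tight analytical dual bounds are also posed as an open question in [8].

Verifying a big-M value is hard in general bilevel programming [9], although valid values of polynomial encoding length exist [10]. Fattahi et al. [11] prove inapproximability for the primal big-M values of transmission switching. Our hardness result concerns dual bounds, and its threshold matches our upper bound.

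Extreme prices around a congested loop are known in electricity markets as the spring washer effect [12], and our examples use this mechanism. The view of prices as voltages in a circuit is developed in [13]. Integration over level sets and flow decomposition are standard tools. We have not found the sharp bounds below in the literature.

## 3 DCOPF Model

Let $B$, $L$ and $G$ be the sets of buses, branches and generators. Branch $l$ runs from $o(l)$ to $d(l)\ne o(l)$ and has $X_l,F_l>0$. Two parallel branches count as a cycle. Generator $g$ is at bus $b(g)$ and has limits $0\le P_g^-\le P_g^+$. Bus $b$ has generator set $G_b$, demand $R_b\ge0$, overgeneration limit $V_b\ge\sum_{g\in G_b}P_g^-$ and weights $c_b,c_b'\in[0,1]$. The phase angle bound is $T\in(0,\infty]$.

The *standard model* of [1] has $c_b=c_b'=1$ and $V_b=\sum_{g\in G_b}P_g^+$. The experiments in [1] use $c'_b=0$.

An attack $A$ is a set of components. A branch or generator survives if neither it nor a bus incident to it is in $A$. We write $L_A$ and $G_A$ for the survivors. An attacked bus remains in the model as an isolated bus. For a vector $f$ on branches, $(\operatorname{div}f)_b$ is the outflow minus the inflow at $b$. The operator solves the following program.

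**(DCOPF-Primal)**

$$\begin{aligned}
z(A):=\min\ &\sum_{b\in B}(c_br_b+c_b'v_b)\\
\text{s.t. }&(\operatorname{div}f)_b=\sum_{g\in G_b\cap G_A}p_g+r_b-v_b-R_b, && b\in B,\quad(\lambda_b)\\
&X_lf_l=\theta_{o(l)}-\theta_{d(l)}, && l\in L_A,\quad(\mu_l)\\
&|f_l|\le F_l,\quad P_g^-\le p_g\le P_g^+, && l\in L_A,\ g\in G_A,\\
&|\theta_b|\le T,\quad 0\le r_b\le R_b,\quad 0\le v_b\le V_b, && b\in B.
\end{aligned}$$

The program is feasible with $f=0$ and $\theta=0$. Form the Lagrangian by multiplying the left side minus the right side of each equation by its dual variable, and put

$$\eta_l:=\lambda_{d(l)}-\lambda_{o(l)}-X_l\mu_l.$$

With $y_+:=\max\{y,0\}$, the dual objective is

$$\begin{aligned}
\Phi_A(\lambda,\mu)={}&\sum_{b\in B}\big[R_b\lambda_b-R_b(\lambda_b-c_b)_+-V_b(-\lambda_b-c_b')_+\big]\\
&+\sum_{g\in G_A}\big[P_g^-(-\lambda_{b(g)})_+-P_g^+(\lambda_{b(g)})_+\big]-\sum_{l\in L_A}F_l|\eta_l|-T\|\operatorname{div}\mu\|_1 .
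\end{aligned}$$

When $T=\infty$, we impose $\operatorname{div}\mu=0$ and read the last term as zero. By strong duality, $\max\Phi_A=z(A)$.

The single-level program (DCOPF-LDR) of [1] also maximizes over attacks with $|A|\le k$, using binary survival variables $s_l,s_g$. After its sign-constrained variables are eliminated, its objective is $\Phi_A$ with $\bar\lambda_g$ and $\bar\eta_l$ in the generator and branch sums, which now run over $G$ and $L$. Its big-M constraints are

$$\begin{gathered}
|\bar\eta_l|\le M_ls_l,\qquad|\bar\eta_l-\eta_l|\le N_l(1-s_l),\qquad|\mu_l|\le U_ls_l,\\
|\bar\lambda_g|\le W_gs_g,\qquad|\bar\lambda_g-\lambda_{b(g)}|\le W_g(1-s_g).
\end{gathered}$$

For a fixed attack, the program therefore maximizes $\Phi_A$ subject to

$$\begin{gathered}
|\eta_l|\le M_l,\quad |\mu_l|\le U_l\quad(l\in L_A),\\
|\lambda_{d(l)}-\lambda_{o(l)}|\le N_l\quad(l\notin L_A),\qquad|\lambda_{b(g)}|\le W_g\quad(g\in G).
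\end{gathered}\tag{2}$$

We call big-M values *valid* if (DCOPF-LDR) has optimal value $\max_{|A|\le k}z(A)$. Equivalently, some optimal attack has a dual optimum satisfying (2).

Let $L^\circ$ be the set of branches on cycles of the intact network, and define

$$R':=\sum_{b\in B}\max\Big\{R_b,\sum_{g\in G_b}P_g^-\Big\},\qquad
F_*:=\begin{cases}\min_{l\in L^\circ}F_l,&T=\infty,\\ \min_{l\in L}F_l,&T<\infty,\end{cases}\qquad\kappa:=\frac{R'}{F_*}.$$

An empty minimum is $\infty$, and an empty maximum is $0$.

We fix an attack and analyze an auxiliary program. Split each surviving branch $l$ at a new node $m_l$ into two arcs:

- a *reactance arc* $(o(l),m_l)$, with reactance $X_l$ and no flow limit;
- a *limit arc* $(m_l,d(l))$, with reactance zero and capacity $F_l$.

The new nodes have $R=V=0$, weights one, no generator and no angle constraint. Since $\theta_{m_l}=\theta_{d(l)}$, they still satisfy $|\theta|\le T$. Finally, raise the upper limits on $r_i$ and $v_i$ by $\varepsilon>0$ at every node $i$.

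In the dual of this program, $\operatorname{div}\mu=0$ at $m_l$, so both arcs have the same multiplier $\mu_l$. Also $\eta=0$ on reactance arcs. Hence

$$\lambda_{m_l}-\lambda_{o(l)}=X_l\mu_l,\qquad\lambda_{d(l)}-\lambda_{m_l}=\eta_l.\tag{3}$$

The dual variables are thus the original ones, and the dual objective is

$$\Phi_A-\varepsilon\Psi,\qquad\Psi:=\sum_{\text{nodes }i}\big[(\lambda_i-c_i)_++(-\lambda_i-c_i')_+\big]\ge0.\tag{4}$$

Lemmas 1–4 concern an arbitrary primal-dual optimal pair of the auxiliary program. With $f_l$ denoting the flow on the limit arc of $l$, complementary slackness gives

$$f_l\eta_l=F_l|\eta_l|,\qquad\theta_i(\operatorname{div}\mu)_i=T\,|(\operatorname{div}\mu)_i|.\tag{5}$$

Let $\lambda^{\min}$ and $\lambda^{\max}$ be the extreme prices over all nodes, and let $x:=\operatorname{div}f$. The net import into the nodes priced above level $t$ is

$$I(t):=-\sum_{i:\lambda_i>t}x_i=\sum_{i:\lambda_i\le t}x_i.$$

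It vanishes outside $[\lambda^{\min},\lambda^{\max}]$. We write $|Y|$ for the length of a finite union of intervals $Y$.

**Lemma 1** We have $I(t)\le-\varepsilon$ if $1<t<\lambda^{\max}$ or $\lambda^{\min}<t<-1$. For every finite union of intervals $Y$,

$$\int_YI(t)\,dt\le R'\min\{1,|Y\cap[-1,1]|\}.\tag{6}$$

*Proof* Let $P_i^\pm$ be the summed limits of the surviving generators at node $i$. If $\lambda_i>0$, complementary slackness gives $x_i=P_i^++r_i-R_i$. If moreover $\lambda_i>1$, then $r_i=R_i+\varepsilon$ and $x_i\ge\varepsilon$. If $\lambda_i<0$, then $x_i=P_i^--v_i-R_i$. If moreover $\lambda_i<-1$, then $v_i=V_i+\varepsilon$ and $x_i\le-\varepsilon$.

This proves the first claim and shows that $I(t)\le0$ whenever $|t|>1$. It also gives

$$I(t)\le D^+:=\sum_i(R_i-P_i^+)_+\quad(t>0),\qquad I(t)\le D^-:=\sum_i(P_i^--R_i)_+\quad(t<0).$$

Each bus contributes to at most one of these sums, so $D^++D^-\le R'$. The integral is at most $D^+|Y\cap[0,1]|+D^-|Y\cap[-1,0]|$, which gives (6). $\square$

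Let $J_l$ be the closed interval with endpoints $\lambda_{m_l}$ and $\lambda_{d(l)}$, so that $|J_l|=|\eta_l|$. Call a branch *reversed* if $\mu_l\eta_l<0$, and let $Z$ be the union of the intervals $J_l$ over reversed branches. A level is *regular* if it lies outside $Z$ and is not the price of a node. The next lemma shows that phase angle bounds can only help when the network is cut at a regular level.

**Lemma 2** For every regular level $t$,

$$\sum_{l\in L_A}F_l\,|J_l\cap(t,\infty)|\le\int_t^\infty I,\qquad\sum_{l\in L_A}F_l\,|J_l\cap(-\infty,t)|\le\int_{-\infty}^tI.\tag{7}$$

Moreover,

$$\sum_{l\in L_A}F_l|\eta_l|+T\|\operatorname{div}\mu\|_1\le R'.\tag{8}$$

*Proof* Put $S:=\{i:\lambda_i>t\}$ and $\psi_i:=(\lambda_i-t)_+$. Summation by parts gives

$$\int_t^\infty I=-\sum_ix_i\psi_i=\sum_{\text{arcs }a=(i,j)}f_a(\psi_j-\psi_i).$$

By (3) and (5), the limit arc of $l$ contributes $F_l|J_l\cap(t,\infty)|$. We show that the total contribution $\Theta$ of the reactance arcs is nonnegative.

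Call an arc *crossing* if exactly one of its ends is in $S$. Reorient the crossing arcs to point into $S$, negating $f_a$, $\mu_a$ and $\eta_a$ when an arc is turned. Then $\mu_a\ge0$ on every crossing arc. For a reactance arc this follows from (3). For a limit arc, $\eta_a>0$, and its branch is not reversed because $t$ is regular.

For $a=(i,j)$, write $\psi_j-\psi_i=\omega_a(\lambda_j-\lambda_i)$. Here $\omega_a=1$ if both ends are in $S$, $\omega_a=0$ if neither is, and $\omega_a\in[0,1]$ if $a$ is crossing. On a reactance arc, $f_a(\lambda_j-\lambda_i)=\mu_a(\theta_i-\theta_j)$. On a limit arc, $\theta_i=\theta_j$. Hence

$$\Theta=\sum_{\text{all arcs }a=(i,j)}\omega_a\mu_a(\theta_i-\theta_j).$$

With $\vartheta_i:=\theta_i-\min_j\theta_j\ge0$, this rearranges to

$$\Theta=\sum_{i\in S}\vartheta_i(\operatorname{div}\mu)_i+\sum_{\text{crossing }a=(i,j)}\mu_a\big[\omega_a\vartheta_i+(1-\omega_a)\vartheta_j\big].$$

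If $(\operatorname{div}\mu)_i<0$, then $\theta_i=-T$ by (5), so $\vartheta_i=0$. Every term is therefore nonnegative, which proves the first inequality in (7). The relations we used are preserved when $f,\theta,\lambda,\mu$ are all negated, and this gives the second.

For $t<\lambda^{\min}$, every $\omega_a$ equals one, and $\Theta=T\|\operatorname{div}\mu\|_1$ by (5). The left side of (8) thus equals $\int_{\mathbb R}I$, which is at most $R'$ by Lemma 1. $\square$

**Lemma 3** The prices satisfy

$$(\lambda^{\max}-1)_++(-\lambda^{\min}-1)_+\le(\kappa-1)_+.$$

*Proof* Every reversed branch has capacity at least $F_*$. This is immediate for $T<\infty$. For $T=\infty$, the vector $\mu$ is a circulation and so vanishes outside $L^\circ$.

Suppose $\lambda^{\max}>1$, and let $Y^+=[t_0,\lambda^{\max}]$ be the connected component of $Z\cup\{\lambda^{\max}\}$ that contains $\lambda^{\max}$. All levels slightly below $t_0$ are regular. If $t_0>1$, some regular level $t\in(1,t_0)$ has $\int_t^\infty I<0$ by Lemma 1, contrary to (7). Thus $Y^+$ is a component of $Z$ containing $[1,\lambda^{\max}]$. It is covered by intervals of reversed branches, so letting $t\uparrow t_0$ in (7) gives

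$$F_*|Y^+|\le\int_{Y^+}I.$$

If $\lambda^{\max}\le1$, put $Y^+=\emptyset$. In the same way, if $\lambda^{\min}<-1$, there is a component $Y^-\supseteq[\lambda^{\min},-1]$ of $Z$ with $F_*|Y^-|\le\int_{Y^-}I$. Otherwise put $Y^-=\emptyset$.

Let $Y:=Y^+\cup Y^-$ and $\rho:=|Y\cap[-1,1]|$. If $Y$ is empty, there is nothing to prove. Two components of $Z$ are equal or disjoint, so $F_*|Y|\le\int_YI$. By (6), $|Y|\le\kappa\min\{1,\rho\}$. The left side of the lemma is at most

$$|Y|-\rho\le(\kappa-1)\min\{1,\rho\}\le(\kappa-1)_+.\qquad\square$$

For the remaining estimate, define $X_{ll}:=X_l$, and $X_{le}:=X_l+X_e$ for branches $e\ne l$. Put

$$\widehat U_l:=R'\max\Big\{\frac1{2T},\ \max_{e\in L^\circ}\frac1{F_eX_{le}}\Big\}.$$

**Lemma 4** Every surviving branch satisfies $|\mu_l|\le\widehat U_l$.

*Proof* We work on the unsplit surviving network. Call a branch vector a *gradient* if its entries are differences $\pi_{d(l)}-\pi_{o(l)}$ of bus values, and write $Xy$ for $(X_ly_l)_l$.

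Given a branch vector $h$ and a vector $\chi$ in the range of $\operatorname{div}$, there is exactly one $y$ such that $\operatorname{div}y=\chi$ and $Xy+h$ is a gradient. Indeed, these are the optimality conditions for minimizing the strictly convex function $\sum_l(X_ly_l^2/2+h_ly_l)$ subject to $\operatorname{div}y=\chi$.

Take $\chi=\operatorname{div}\mu$ and $h=\eta$, so that $y=\mu$. By linearity,

$$\mu=y^0-\sum_{e\in L_A}\eta_ey^e.$$

Here $\operatorname{div}y^0=\chi$ and $Xy^0$ is a gradient, while $y^e$ is a circulation such that $Xy^e$ minus the unit vector of $e$ is a gradient.

A gradient sums to zero around a cycle. So $y^0$, oriented by its signs, has no directed cycle. It decomposes into paths of total weight $\|\chi\|_1/2$, which bounds $|y^0_l|$.

For the same reason, each directed cycle of $y^e$ contains $e$, and the values $X_l|y_l^e|$ sum to one around it. Decomposing $y^e$ into directed cycles shows that $y^e=0$ unless $e\in L^\circ$, and that $|y^e_l|\le|y^e_e|$. Any $l$ with $y_l^e\ne0$ lies on such a cycle, so $X_{le}|y_l^e|\le1$. Therefore

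$$|\mu_l|\le\frac{\|\chi\|_1}2+\sum_{e\in L_A\cap L^\circ}\frac{|\eta_e|}{X_{le}},$$

and (8) gives the result. $\square$

We now return to the original program.

**Theorem 1** Under the assumptions of this section, let $W:=\max\{1,\kappa\}$. Every attack has a dual optimum with

$$|\lambda_b|\le W,\qquad|\lambda_b-\lambda_{b'}|\le W+1\qquad(b,b'\in B)$$

that satisfies (2) for

$$W_g=W,\qquad N_l=W+1,\qquad M_l=\min\Big\{W+1,\frac{R'}{F_l}\Big\},\qquad U_l=\min\Big\{\frac{W+1}{X_l},\widehat U_l\Big\}.$$

In particular, these values are valid for every budget. If $T=\infty$, then $X_lU_l\le\kappa$.

*Proof* Let $\xi^\varepsilon=(\lambda,\mu)$ be a dual optimum of the auxiliary program. By Lemma 3, all node prices have magnitude at most $W$ and differ by at most $2+(\kappa-1)_+=W+1$. By (3), the same difference bound applies to $|\eta_l|$ and $X_l|\mu_l|$. Together with (8) and Lemma 4, this gives all the stated bounds for $\xi^\varepsilon$.

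These bounds define a compact set that does not depend on $\varepsilon$. If $\xi^*$ maximizes $\Phi_A$, then (4) gives

$$\Phi_A(\xi^\varepsilon)\ge\Phi_A(\xi^*)-\varepsilon\Psi(\xi^*).$$

Any limit point of $\xi^\varepsilon$ as $\varepsilon\downarrow0$ is thus a dual optimum with the stated bounds. The last assertion follows from $X_{le}\ge X_l$. $\square$

None of these values exceeds its counterpart in Lemmas 2, 3, 6, 7 and 10 of [1]. For $U_l$, this follows from $X_{le}\ge\sqrt{X_lX_e}$. For $W_g$ and $N_l$, it follows because the right side of (1) is at least $1+R'/\min_lF_l$. With equal reactances, that right side is $1+\sqrt{|L|}\,R'/\min_lF_l$.

On a forest with $T=\infty$, Theorem 1 gives $W=1$, in agreement with the network flow bound of [5].

## 4 Lower Bounds for Big-M Values

Validity requires (2) at only one optimal attack. A lower bound must therefore force large prices at *every* optimal attack. Throughout this section we use the standard model, every component may be attacked, and $T=\infty$ unless stated otherwise.

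For $\alpha>0$, $q\in[0,1/2]$ and an integer $n$, put

$$C:=\alpha+3,\qquad\tau_0:=1+\frac3n+\frac{1+1/n+q}n,\qquad S:=1+\frac2n+\alpha\tau_0.$$

The network $H(\alpha,q,n)$ has buses $u,w$ and $u_i,w_i$ for $1\le i\le n$, with the following branches.

| Branch | Reactance | Capacity |
|---|---|---|
| $(u_i,w_i)$ | $n/\alpha$ | $C$ |
| $(u_i,u)$ | $1$ | $C$ |
| $(w,w_i)$ | $n$ | $C$ |
| $l_1=(u,w)$ | $1/n$ | $1$ |
| $l_2=(u,w)$ | $1$ | $C$ |

Each $u_i$ has a generator with range $[0,C]$, and $w$ has one with range $[0,1/n]$. The demand is $q$ at $u$, $(S+1/n)/n$ at each $w_i$, and zero elsewhere. For a budget $k\ge1$, put

$$\delta:=S+\frac1n-\frac{(n-k)(\alpha+1)}n.$$

For fixed $\alpha$, we have $\delta=O(k/n)$ and $\alpha+1\le S+1/n\le\alpha+1+\delta$.

**Lemma 5** Suppose $n/k$ exceeds a sufficiently large constant depending only on $\alpha$.

(i) With no attack, $H(\alpha,q,n)$ has cost $1/n$. Its dual optimum is unique and satisfies $\lambda_w=1+\alpha$, $\eta_{l_1}>1+\alpha$ and $X_{l_2}\mu_{l_2}>1+\alpha$.

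(ii) After an attack on at most $k$ components, the cost is at most $\delta+q$ if $u$ is attacked, and at most $\delta$ otherwise. If $w$ is not attacked, this remains true with an additional fixed injection $\sigma\in[0,1/2]$ at $w$.

*Proof* (i) Take $\theta_{w_i}=0$, $\theta_w=1+2/n$, $\theta_u=1+3/n$ and $\theta_{u_i}=\tau_0$. Then $l_1$ is the only saturated branch. The generator at $w$ is at its maximum, the other generators are strictly within their ranges, and $u$ is fully served. Each $w_i$ receives $S/n$, so the cost is $1/n$.

A dual solution complementary to this point must have $\lambda_{u_i}=0$, $\lambda_{w_i}=1$ and $\eta_l=0$ for $l\ne l_1$. Thus $\mu=\alpha/n$ on $(u_i,w_i)$. Since $\operatorname{div}\mu=0$, we get $\mu=-\alpha/n$ on $(u_i,u)$ and on $(w,w_i)$. It follows that

$$\lambda_w=1+\alpha,\qquad\lambda_u=-\frac\alpha n,\qquad\mu_{l_2}=1+\alpha+\frac\alpha n,\qquad\mu_{l_1}=-\alpha-\mu_{l_2}<0,$$

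and so $\eta_{l_1}>1+\alpha$. These values satisfy all complementary slackness conditions. Both solutions are therefore optimal, and the dual optimum is unique.

(ii) Call an index $i$ *clean* if the attack contains none of $u_i$, $w_i$, their three branches and the generator at $u_i$. At least $n-k$ indices are clean. Set all generators to zero except those at clean $u_i$, and shed the demand at every $w_i$ that is not clean. Serve $u$ unless it is attacked.

For $\tau\in[1,1+1/\alpha]$, fix $\theta=\tau$ at clean $u_i$ and $\theta=0$ at clean $w_i$. An island without a clean bus has no injections, and we set $\theta=0$ on it. The balance equations at the remaining buses determine their angles as affine functions of $\tau$.

We claim that $0\le\theta\le\tau$. If the maximum angle exceeds $\tau$, it is attained at a bus with a strictly lower neighbor. That bus has positive export and is not clean, so it is $w$. But then $w$ exports at least $(n-k)\tau/n>1/2\ge\sigma$, a contradiction. Similarly, a negative minimum would be attained at $u$, which would import at least $(n-k)\tau>q$.

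By the claim and the intermediate value theorem, we can choose $\tau$ so that $\alpha\tau+\theta_w=\alpha+1$. Then $\theta_w\le1$, each clean $w_i$ receives $(\alpha+1)/n$, and all generator outputs are nonnegative. The flow is acyclic and total consumption is below $C$, so all limits equal to $C$ hold.

If $l_1$ survives, the flows on $l_1$ and $l_2$ do not have opposite signs. By the balance equation at $w$, their sum lies in $[-k\tau/n-\sigma,\ \theta_w]\subseteq[-1,1]$. The dispatch is thus feasible, and it sheds at most $\delta$ at the buses $w_i$. $\square$

**Theorem 2** Let $k\ge1$, $\kappa_0>1$ and $0<\varepsilon<\kappa_0-1$. There is an instance with budget $k$ and $\kappa=\kappa_0$, with a generator $g$ and branches $l_1,l_2,l_3$, in which all valid big-M values satisfy

$$W_g\ge\kappa-\varepsilon,\qquad N_{l_3}\ge\kappa+1-\varepsilon,\qquad M_{l_1}\ge\frac{R'}{F_{l_1}}-\varepsilon,\qquad X_{l_2}U_{l_2}\ge\kappa-\varepsilon.$$

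This holds for $T=\infty$ and for all sufficiently large finite $T$.

*Proof* Let $\alpha:=\kappa_0-1-\varepsilon$ and $\gamma:=\min\{1/2,\varepsilon/(2k)\}$. Take $H(\alpha,0,n)$ with $n$ so large that Lemma 5 applies and $\delta<\gamma$.

Add a bus $y$ with no demand and a generator of range $[\gamma,2\gamma]$. Join it to $w$ by a branch $l_3$ of reactance one and capacity $C$. Also add $k-1$ isolated *decoy* buses, each with demand $\gamma$ and a generator of range $[0,2\gamma]$.

Now $F_*=1$ and $R'=S+1/n+k\gamma\le\kappa_0$. One more isolated bus, with suitable demand and no generator, makes $R'=\kappa_0$. It adds the same constant to the cost of every attack, and we ignore it.

A decoy costs $\gamma$ if its bus or generator is attacked, and nothing otherwise. Bus $y$ costs $\gamma$ if its generator survives while $l_3$ fails. In every other case it can inject $0$ or $\gamma$ at $w$ at no cost of its own. By Lemma 5(ii), an attack that misses any of these $k$ charges costs at most $(k-1)\gamma+\delta<k\gamma$.

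An attack that collects all $k$ charges consists of one component at each decoy and either $w$ or $l_3$. With $w$, the cost is $k\gamma$, because each $u_i$ can serve $w_i$ directly. With $l_3$, the cost is $k\gamma+1/n$. Hence every optimal attack contains $l_3$ and leaves $H(\alpha,0,n)$ intact.

Lemma 5(i) and (2) now give the bounds on $W_g$, $M_{l_1}$ and $U_{l_2}$, where $g$ is the generator at $w$. Since $0<v_y=\gamma<V_y$, every dual optimum has $\lambda_y=-1$. Thus $N_{l_3}\ge\lambda_w-\lambda_y=2+\alpha$.

For large finite $T$, each of the finitely many attacks has an optimal dispatch at which no angle bound is active. The optimal values, the dual optima and $F_*$ are then unchanged. $\square$

Thus, for $\kappa>1$, the values of $W_g$, $N_l$ and $M_l$ in Theorem 1 are attained in the limit, and so is $U_l$ when $T=\infty$. For finite $T$, our upper and lower bounds on $X_lU_l$ differ by one.

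The construction uses widely varying reactances and buses of large degree. Neither is needed for linear growth.

**Proposition 1** For every $n\ge4$, there is a ring of $3n$ buses with unit reactances, and with all nonzero capacities, demands and generation limits in $\{1,6\}$, on which validity for $k=1$ requires $\max_gW_g\ge n+1$.

*Proof* Orient the ring in the order $u_1,w_1,\dots,u_n,w_n,y_1,\dots,y_n$. The branches entering the buses $u_i$ have capacity 1, and the rest have capacity 6. Each $w_i$ has demand 6. Each $u_i$ has a generator of range $[0,6]$, and $y_n$ has one of range $[0,1]$. On the intact ring, a flow is induced by phase angles exactly when its entries sum to zero.

Suppose the generator at $y_n$ is attacked. Put flow 2 on each $(u_i,w_i)$ and $-1$ on all other branches, at cost $3n$. The unique complementary dual solution is

$$\lambda_{u_i}=0,\qquad\lambda_{w_i}=1,\qquad\mu\equiv1,\qquad\lambda_{y_j}=1+j.$$

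It has $\eta_l<0$ on the branches of capacity 1, as required. So this attack has value $3n$ and forces $\lambda_{y_n}=n+1$.

With no attack, put flow 3 on each $(u_i,w_i)$, flow $-1$ on the branches of capacity 1, and flow $-2$ on the rest. The cost is $2n-1$. If the generator at $u_i$ is attacked, modify this flow by putting $-1$ on $(u_i,w_i)$ and adding 2 on $(u_j,w_j)$ for two indices $j\notin\{i,n\}$. The cost is unchanged.

An attack on a bus or branch breaks the ring. All but at most one $w_i$ can then be served by $u_i$, at cost at most 6. The attack on the generator at $y_n$ is therefore the only optimal one. $\square$

On this ring, Theorem 1 gives $6n$, while (1) gives $1+6n\sqrt{3n}$.

We next ask whether an efficient algorithm could find better values by inspecting the instance. The proof combines Lemma 5 with a clique encoding of the kind used for network interdiction by Wood [14].

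**Theorem 3** Fix rational numbers $\kappa_0>1$ and $0<\varepsilon<\kappa_0-1$. Among instances with $\kappa\le\kappa_0$, with the budget part of the input, it is NP-hard to distinguish the following cases:

(a) some valid choice of big-M values has $W_g=1$ for all $g$;

(b) every valid choice has $\max_gW_g\ge\kappa_0-\varepsilon$.

*Proof* We reduce from deciding whether a graph has a clique of size $k\ge3$. Add a disjoint clique of size $k-1$, which does not change the answer. Let $E$ be the resulting edge set, and let $e_j$ be the largest number of edges spanned by at most $j$ vertices. Then $e_{k-1}=\binom{k-1}2$. Put

$$\alpha:=\kappa_0-1-\varepsilon,\qquad\beta:=\frac{\min\{1,\varepsilon\}}{2(k+|E|)},\qquad q:=\beta\Big(k-\frac32\Big).$$

The budget is $k$, and the network has two disjoint parts. The first is $H(\alpha,q,n)$, with $n$ polynomially large so that Lemma 5 applies and $\delta<\beta/4$.

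The second part has one bus for each vertex, with a generator of range $[0,C]$. For each edge it has $4k$ buses of demand $\beta/(4k)$, each joined to both endpoints by branches of reactance one and capacity $C$. Then $F_*=1$ and

$$R'\le\alpha+1+\min\{1,\varepsilon\}\le\min\{\kappa_0,C\}.$$

In the second part, every island with a surviving generator can serve all its demand. An attack there on $j\le k$ components disables at most $j$ generators and touches at most $j$ demand buses, directly or through a branch. Its cost is therefore at most $\beta(e_j+1/4)$. Attacking vertex buses achieves $\beta e_j$.

Suppose a $k$-clique exists, so the optimal value is at least $\beta\binom k2$. An attack that touches the first part costs at most

$$\beta\Big(\binom{k-1}2+\frac14\Big)+q+\delta<\beta\binom k2.$$

Every optimal attack leaves the first part intact, and Lemma 5(i) gives (b).

Suppose no $k$-clique exists. An attack that spares $u$ costs at most

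$$\beta\Big(\binom k2-\frac34\Big)+\delta<\beta\binom{k-1}2+q.$$

Attacking $u$ and the $(k-1)$-clique costs at least the right side. So every optimal attack contains $u$, after which all surviving branches have capacity $C\ge R'$. Theorem 1, applied to the surviving network, gives a dual optimum with $|\lambda_b|\le1$ at every bus. Taking the other big-M values large gives (a). $\square$

Let $W^{\mathrm{opt}}$ be the smallest number at least one that can serve as every $W_g$ in a valid choice. On instances with $\kappa\le\kappa_0$, Theorem 1 approximates $W^{\mathrm{opt}}$ within a factor $\kappa_0$. By Theorem 3, no polynomial-time algorithm returning valid values achieves a smaller constant factor unless P = NP.

## 5 Numerical Comparison

Table 3 of [1] reports the largest bound on the flow limit multipliers for four test problems. This quantity is $R'/\min_lF_l\ge\kappa$, so our formulas can be evaluated from the published, rounded figures.

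**Table 1** Largest big-M values, using $\min_lF_l$ in place of $F_*$.

| Test problem | $W_g$ in [1] | $W_g$ here | $N_l$ in [1] | $N_l$ here |
|---|---|---|---|---|
| RTS96 | 1.20E3 | 48.8 | 2.60E3 | 49.8 |
| Case300 | 4.67E2 | 1.01 | 1.04E3 | 2.01 |
| Case2746wop | 1.56E6 | 3.72E3 | 3.22E6 | 3.72E3 |
| ERCOT | 2.21E7 | 6.15E5 | 4.75E7 | 6.15E5 |

The reductions range from about 25-fold to more than 800-fold. Some data in [1] contain negative reactances. For those instances, neither their guarantees nor ours apply, and the table only compares formulas. We have not measured solve times.

## 6 Additional Applications

### 6.1 Damage from Further Outages

The cutting plane heuristics in [7, 8] assume that losing a component costs no more than the power it carried. Theorem 1 supplies factors that make this estimate rigorous when an attack is enlarged.

**Corollary 1** In the model of Section 3, let $f,p$ belong to an optimal dispatch for attack $A$, and let $A'\supseteq A$. Then

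$$z(A')\le z(A)+(W+1)\sum_{l\in L_A\setminus L_{A'}}|f_l|+W\sum_{g\in G_A\setminus G_{A'}}p_g.$$

*Proof* Take the dual optimum for $A'$ given by Theorem 1. Its value $z(A')$ is at most the Lagrangian of $A'$ evaluated at the given dispatch, restricted to $L_{A'}$ and $G_{A'}$. That point can violate only the balance equations, so the Lagrangian equals

$$z(A)+\sum_{l\in L_A\setminus L_{A'}}f_l(\lambda_{d(l)}-\lambda_{o(l)})+\sum_{g\in G_A\setminus G_{A'}}\lambda_{b(g)}p_g.$$

The price bounds give the result. $\square$

### 6.2 DLPF Model

We use the decoupled linear power flow (DLPF) model and notation of [1, Section 6.1]. Its real and reactive demands are $R^P_b,R^Q_b\ge0$, and reactive load shed has weight $c$.

**Corollary 2** Suppose $B_l',B_l''>0$, $c>0$, and all buses have the same voltage limits $V^-<V^+$. Every attack has a dual optimum with

$$|\lambda_b^P|\le\max\Big\{1,\frac{\sum_iR_i^P}{\min_lF_l}\Big\},\qquad|\lambda_b^Q|\le c\max\Big\{1,\frac{\sum_iR_i^Q}{\min_lF_l}\Big\}\qquad(b\in B).$$

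*Proof* The DLPF program separates into two copies of (DCOPF-Primal), with zero minimum generation and zero overgeneration limits. The real part has $X_l=1/B_l'$ and $T=\infty$. The reactive part has its objective multiplied by $c$, with $X_l=1/B_l''$ and $T=(V^+-V^-)/2$. Its angles are the voltages minus $(V^++V^-)/2$. Apply Theorem 1 to each part. $\square$

For data of constant order, both bounds are $O(n)$. The corresponding bounds in [1] are $O(n^2)$ and $O(n^{5/2})$, but they also allow voltage limits that vary by bus.

## 7 Conclusion

For DCOPF interdiction with positive reactances and $\kappa>1$, the best big-M values for prices and price differences that depend only on $\kappa$ are $\kappa$ and $\kappa+1$. No further dependence on network size, reactances or the value of a uniform phase angle bound is needed. A better worst-case approximation of the smallest valid price bound is NP-hard to obtain.

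Our results do not cover negative reactances or the second-order cone model of [1]. They also leave an additive gap of one for $X_lU_l$ under phase angle bounds.
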